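# Likelihood Traps in Latent Classification Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear latent classification model with $n$ attributes and $k$ classes can fit any Gaussian class distributions once it has $nk$ latent variables. In this paper we ask how many latent variables it takes before the likelihood has no *traps*, i.e., regions from which the maximum cannot be approached without first going downhill. We determine this number, up to an absolute constant factor, for all $n$ and $k$. It grows as $n\sqrt{k}\,2^k$ until it reaches $n^2$, and it is of order $kn^2$ when $k$ is at least a fixed power of $n$. Above the threshold, we construct an ascent path from every model to the global maximum. Below it, we construct databases for which the EM algorithm fails on an open set of starting points, although a perfect fit exists.

**Keywords:** latent classification models, EM algorithm, overparameterization, spurious valleys, rigidity

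## 1. Introduction

Learning a model with latent variables involves two separate difficulties. The model must be large enough to describe the data, and a local search must be able to find the description. Additional latent variables may help with the second difficulty even after the first has been overcome.

The *latent classification models* (LCMs) of Langseth and Nielsen (2005) exhibit both difficulties. A linear LCM is a Naïve Bayes model over $q$ Gaussian latent variables, observed through a noisy linear map that is common to all classes. Langseth and Nielsen show that $q=nk$ suffices to represent any $k$ non-degenerate Gaussians on $\mathbb{R}^n$, and they therefore end their search over $q$ at $nk$. For each $q$ they fit the parameters by the EM algorithm, using 100 restarts. This raises a question. Is the likelihood free of traps at $q=nk$, and if not, how much further must one go?

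In this paper we answer the question up to a constant factor. Although $nk$ latent variables are enough to give each class a private set of $n$, the classes may share the variables in a way that cannot be undone continuously. Each subset of the classes can tie up its own supply of variables, and the threshold is therefore exponential in $k$ for as long as the dimension permits. The lower bounds are worst-case statements about the likelihood. They say nothing about how often a random start is trapped, or about classification accuracy.

## 2. The likelihood of a linear LCM

In a linear LCM we have $Z\mid\{Y=j\}\sim\mathcal N(\mu_j,\Gamma_j)$ and $X\mid\{Z=z\}\sim\mathcal N(Lz,\Theta)$, where $\Gamma_j$ and $\Theta$ are diagonal and non-negative.¹ Let $v_1,\dots,v_q$ be the columns of $L$, and let $\gamma_{sj}$ be the $s$'th diagonal entry of $\Gamma_j$. Class $j$ then has mean $L\mu_j$ and covariance matrix

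$$S_j=\sum_{s=1}^q\gamma_{sj}\,v_sv_s^{\mathrm T}+\Theta ,$$

which is required to be positive definite. We call class $j$ a *user* of latent variable $s$ if $\gamma_{sj}>0$, and write $J_s$ for the set of users. A variable without users is *idle*.

Consider a database of $N$ cases with class frequencies $p_j>0$, sample means $\bar x_j$ and sample covariance matrices $\Sigma_j$. We assume throughout that every $\Sigma_j$ is positive definite, and we fix the class probabilities at their optimal values $p_j$. Maximizing the likelihood of a model $\theta=(L,\mu,\Gamma,\Theta)$ then amounts to minimizing the *deficit*

$$F(\theta)=\sum_{j=1}^k p_j\,\mathrm{KL}\big(\mathcal N(\bar x_j,\Sigma_j)\,\big\|\,\mathcal N(L\mu_j,S_j)\big).$$

We only consider $q\ge nk$, where $\min F=0$ by Langseth and Nielsen (2005, Proposition 4). A *trap* is a path component of a set $\{F<\delta\}$ on which $F$ is bounded away from zero.

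Traps are a version of the spurious valleys studied by Freeman and Bruna (2017) and by Venturi, Bandeira, and Bruna (2018). They obstruct local search more strongly than non-strict local optima, which occur at every large width in tensor decomposition (Wang et al., 2020) but may be escaped along flat directions. For the behaviour of EM near bad optima of Gaussian mixtures, see Jin et al. (2016).

Existing guarantees against such valleys are roughly of two kinds. The first concerns a single matrix, where a number of factors linear in $n$ suffices (Burer & Monteiro, 2005; Venturi et al., 2018). The second compares the number of factors with the dimension of the fitted object. Venturi et al. show that $n(n+1)/2$ quadratic units suffice for any number of outputs, but their output weights may have either sign, whereas the $\gamma_{sj}$ are variances. Haeffele and Vidal (2015) allow sign constraints in factorizations with a convex loss, and the counterpart of their bound for $k$ covariance matrices is $q>kn(n+1)/2$. Sign constraints can indeed create bad optima (Zhang, 2025). These results leave the whole range between $nk$ and $kn(n+1)/2$ undecided for LCMs.

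## 3. The threshold for traps

The threshold exceeds $nk$ by the factor

$$\rho(n,k)=\max_{1\le t\le k}\ \min\left\{\binom{k-1}{t-1},\ \frac nt\right\}.$$

Informally, $t$ is the number of users of a typical latent variable. The first term counts the user sets to which a class can belong. The second reflects that a class can tie up only about $n^2$ variables.

**Proposition 1.** *Let $n,k\ge1$ and $\rho=\rho(n,k)$.*

*(i) If $q\ge 3nk\rho$, then for every database and every model there is a continuous path from that model to a global maximum, along which the likelihood never decreases. In particular, there are no traps.*

*(ii) If $nk\le q\le nk\rho/20000$, then there is a database with classes of equal size for which the likelihood has a trap. The trap persists under small perturbations of the database.*

The constants have not been optimized. Standard estimates of the binomial coefficients give the following orders.

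| Number of classes | Order of the threshold $nk\rho$ |
|---|---|
| $\sqrt k\,2^k\le n$ | $n\sqrt k\,2^k$ |
| $\log_2 n\le k=O(\log n)$ | $n^2$ |
| $k\ge n^{\alpha}$, with $\alpha>0$ fixed | $kn^2$ |

**Example 2.** Consider ten classes and $n=784$ attributes, so that $nk=7840$. By Lemmas 5 and 8 below (with $M=60$ and $D=334$), traps occur for every $q$ between $7840$ and $20040$. With nine classes, a trap occurs at $q=nk$ for $n=360$ (take $M=20$ and $D=162$).

In the rest of this section we describe the constructions. Part (i) is proved in Appendix A and part (ii) in Appendix B.

### 3.1. Climbing to the maximum

We call a path of models *neutral* if all $L\mu_j$ and $S_j$ are constant along it. As in Haeffele and Vidal (2015) and Venturi et al. (2018), the plan is to release variables along neutral paths and then put them to use. Property (a) below is the usual Carathéodory reduction. Property (b) is what gives a bound that is linear in $n$ for fixed $k$.

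**Lemma 3.** *Every model is joined by a neutral path, with $\Theta$ fixed, to a model in which*

*(a) each class uses at most $n(n+1)/2$ variables, and*

*(b) for each non-idle variable $u$, at most $n|J_u|$ non-idle variables $s$ have $J_s\subseteq J_u$.*

*Such a model has at most $2nk\rho$ non-idle variables.*

**Lemma 4.** *Suppose that $n$ variables are idle, and let $w_1,\dots,w_n$ be a basis of $\mathbb R^n$. There is a neutral path, with all variances fixed, at the end of which the columns of these variables are $\pm w_1,\dots,\pm w_n$.*

The two lemmas give the following procedure.

**Algorithm 1.** An ascent path for $q\ge 2nk\rho+n$.

1. Release $n$ variables (Lemma 3), and turn their columns into the coordinate vectors, up to sign (Lemma 4). Transfer $\Theta$ gradually to their variances in all classes, so that $\Theta=0$.
2. Move each $\mu_j$ linearly to a solution of $L\mu_j=\bar x_j$.
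3. **For** $j=1,\dots,k$:
   - a) Release $n$ variables, and turn their columns into those of $\Sigma_j^{1/2}$, up to sign.
   - b) As $\tau$ runs from 0 to 1, give these variables variance $\tau$ in class $j$, and multiply the other latent variances of class $j$ by $1-\tau$.

### 3.2. Locked configurations

For the lower bound we let $K=k-1$ of the classes tie up all the latent variables. The last class will need a direction that they do not supply.

An *atom* is a tuple $(\gamma_jvv^{\mathrm T})_{j\le K}$ with all $\gamma_j\ge0$. We call the $\gamma_j$ its *weights*, and the classes with a non-zero entry its users. A *configuration* is a list of $q$ atoms, and its *total* $(P_1,\dots,P_K)$ is their sum. The atoms form a closed cone, so the configurations with a given total form a compact set, which we call the *fibre*. We shall repeatedly use the following fact about sums of positive semi-definite matrices:

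$$\text{the direction of an atom lies in }\operatorname{range}P_j\text{ for each of its users }j. \tag{1}$$

A configuration is *locked* if it has an open neighbourhood $U$ such that every configuration of its fibre that lies in the closure $\overline U$ lies in $U$ and has the original user sets. It is *proper* if each atom has a user $j$ with $\operatorname{range}P_j\ne\operatorname{range}(P_1+\dots+P_K)$.

**Lemma 5.** *Suppose that there is a locked, proper configuration of $q\ge nk$ atoms in $\mathbb R^n$ for $k-1$ classes. Then the conclusion of Proposition 1(ii) holds for $n$, $k$ and $q$.*

### 3.3. Locking with many classes

When there are many classes, (1) alone can fix every direction. We give each atom an address, and let each of its users check one digit of that address.

**Lemma 6.** *Let $b\ge2$ and $r,m\ge1$ be integers, and let $d\le b^r$ be a positive multiple of $b$. If $n\ge4d+1$ and $K\ge m(2r+1)b$, then there is a locked, proper configuration of $q$ atoms for every $2\le q\le mbd^2$.*

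### 3.4. Locking with few classes

Each user set can fix at most one direction through (1), so this mechanism accounts for at most $2^K$ atoms. To go further, we must hold many atoms in place inside a subspace where (1) allows them to move freely. Moreover, these subspaces must overlap almost completely, since otherwise there is no room for them.

The key is an inequality involving three classes. Let $\mathbf 1=(1,\dots,1)^{\mathrm T}$ and $\nu=(1,2,\dots,D)^{\mathrm T}$, and define symmetric $D\times D$ matrices $G_0,G_1,G_2$ by

$$G(\tau)=G_0+\tau G_1+\tau^2G_2,\qquad G(\tau)_{ab}=-|a-b|\,(a-\tau)(b-\tau).$$

**Lemma 7.** *Let $I\subseteq\{1,\dots,D\}$. For $i=0,1,2$, put*

$$R_i=\sum_{s\in I}g_{si}\,x_sx_s^{\mathrm T},\qquad R_i^0=\sum_{s\in I}s^i\,e_se_s^{\mathrm T}.$$

*Suppose that each $x_s$ is sufficiently close to $e_s$ and each $g_{si}$ to $s^i$, and that $(R_i-R_i^0)\mathbf 1=(R_i-R_i^0)\nu=0$ for all $i$. Then*

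$$\Phi:=\sum_{i=0}^2\operatorname{tr}\big(G_i(R_i-R_i^0)\big)\ge0,$$

*with equality only if $g_{si}x_sx_s^{\mathrm T}=s^ie_se_s^{\mathrm T}$ for all $s$ and $i$.*

The hypothesis of the lemma can be enforced by two private coordinates, however large $D$ is. Many groups of $D$ atoms can therefore share the remaining coordinates. Their contributions to $\Phi$ are non-negative and must sum to zero, so no group can move.²

**Lemma 8.** *Let $K\ge3$, $D\ge2$ and*

$$1\le M\le M_K:=\Big\lfloor \frac K3\Big\rfloor\binom{K-3}{\lfloor (K-3)/2\rfloor}.$$

*If $n\ge2M+2D-4$, then there is a locked, proper configuration of $q$ atoms for every $nK\le q\le MD$.*

## 4. Consequences for learning

The EM algorithm takes discrete steps, so one might hope that it can jump out of a trap. This never happens.³ (The two results of this section are proved in Appendix C.)

**Proposition 9.** *Every trap contains a non-empty open set of models in which all variances are positive. If EM is started at such a model, then all its iterates belong to the trap.*

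The situation is different for a search that tolerates a temporary loss of likelihood. For a fixed tolerance per case and per attribute, a constant multiple of $nk$ variables is enough.

**Proposition 10.** *Let $d\ge2$ be an integer and $q\ge(dk+2)n$. Every model $\theta$ is joined to a global maximum by a path along which*

$$F\le F(\theta)+n\log\frac{\sqrt d+1}{\sqrt d-1}.$$

The idea of pruning a model at a small cost follows Freeman and Bruna (2017). Here the pruning is supplied by the sparsification theorem of Batson, Spielman, and Srivastava (2012).

## 5. Conclusion

We have determined, up to a constant factor, the number of latent variables at which the likelihood of a linear LCM becomes free of traps. This number can exceed the representation bound $nk$ by a factor that is exponential in the number of classes. The traps confine exact EM, although their walls become low as $q/(nk)$ grows. Our examples have ill-conditioned covariance matrices, and we do not know the threshold under a bound on the condition number. We also do not know whether traps occur at $q\ge nk$ with fewer than nine classes.

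## Appendix A: Proof of the upper bound

Throughout the appendices, $t_0$ denotes the least $t\le k$ with $\binom{k-1}{t-1}>n/t$, and $t_0=k+1$ if there is none. Note that $t_0\ge2$.

**Proof of Lemma 3:** We give three neutral moves, each of which reduces the number of positive $\gamma_{sj}$. They are repeated until none applies.

First, if a non-idle variable has $v_s=0$, send its variances to zero. In the other two moves we may thus assume that non-idle variables have non-zero columns.

Second, suppose that (a) fails for class $j$. Then there is a relation $\sum_sc_sv_sv_s^{\mathrm T}=0$ among the variables used by $j$, with some $c_s>0$. Replace $\gamma_{sj}$ by $\gamma_{sj}-\tau c_s$, and increase $\tau$ until one of these numbers vanishes.

Third, suppose that (b) fails for $u$, and let $I$ be the set of non-idle $s$ with $J_s\subseteq J_u$. The equations

$$\sum_{s\in I}c_s\gamma_{sj}v_s=0\qquad(j\in J_u)$$

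impose at most $n|J_u|<|I|$ linear conditions, so they have a non-zero solution. Since $u$ is non-idle and $v_u\neq0$, we have $c_s\ne0$ for some $s\ne u$. For $s\in I\setminus\{u\}$ and $j\in J_u$, put

$$v_s(\tau)=v_s+\tau c_sv_u,\qquad \gamma_{uj}(\tau)=(1+2\tau c_u)\gamma_{uj}-\tau^2\sum_{s\in I\setminus\{u\}}c_s^2\gamma_{sj}.$$

The new columns change $S_j$ by

$$\Big(-2\tau c_u\gamma_{uj}+\tau^2\sum_{s\in I\setminus\{u\}}c_s^2\gamma_{sj}\Big)v_uv_u^{\mathrm T},$$

which is cancelled by the change in $\gamma_{uj}$. Classes outside $J_u$ use no variable of $I$. The means of all classes are preserved by subtracting $\tau\sum_{s\in I\setminus\{u\}}c_s\mu_{js}$ from $\mu_{ju}$. At least one $\gamma_{uj}(\tau)$ has a negative quadratic coefficient, so there is a first $\tau>0$ at which one of them vanishes, and we stop there.

It remains to count. If $t_0\le k$, then $n/t_0\le\rho$. By (a), the number of variables with at least $t_0$ users is therefore at most $kn(n+1)/(2t_0)\le nk\rho$.

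Let $\mathcal A$ be the family of maximal user sets among the other non-idle variables. For $J\in\mathcal A$ we have $|J|<t_0$, and so

$$|J|\binom{k}{|J|}=k\binom{k-1}{|J|-1}\le k\rho .$$

No member of $\mathcal A$ contains another, so $\sum_{J\in\mathcal A}\binom{k}{|J|}^{-1}\le1$ (Lubell, 1966). By (b), the number of these variables is at most $\sum_{J\in\mathcal A}n|J|\le nk\rho$. □

**Proof of Lemma 4:** If $\operatorname{rank}L<n$, then one of the $n$ idle columns is a linear combination of the others. Shift each $\mu_j$ along this relation until its coordinate for that column is zero. The column can then be moved freely out of the range of $L$, which increases the rank. We may therefore assume that $\operatorname{rank}L=n$.

A small change of the idle columns makes them a basis, without lowering the rank on the way. Real matrices whose determinants have the same non-zero sign are joined by a path of invertible matrices, so this basis can be moved to $\pm w_1,w_2,\dots,w_n$. Along the resulting path $L(\tau)$, the means are preserved by

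$$\mu_j(\tau)=\mu_j+L(\tau)^{\mathrm T}\big(L(\tau)L(\tau)^{\mathrm T}\big)^{-1}\big(L(0)-L(\tau)\big)\mu_j .$$

The matrices $S_j$ do not depend on the idle columns. □

**Proof of Proposition 1(i):** Since $\rho\ge1$, we have $q\ge2nk\rho+n$, and Lemma 3 always supplies the idle variables required by Algorithm 1. Steps 1 and 3a are neutral. Step 2 is possible because $L$ has rank $n$ after Step 1, and it shrinks the error in each mean linearly to zero.

After Step 2, class $j$ contributes $\frac{p_j}2\sum_i(\log\lambda_i+1/\lambda_i-1)$ to $F$, where the $\lambda_i$ are the eigenvalues of $\Sigma_j^{-1/2}S_j\Sigma_j^{-1/2}$. Step 3b replaces $S_j$ by $(1-\tau)S_j+\tau\Sigma_j$ and leaves the other classes unchanged. Each $\lambda_i$ moves monotonically to 1, so the contribution decreases to zero. □

## Appendix B: Proof of the lower bound

**Proof of Lemma 5:** Put $P=\sum_{j\le K}P_j$ and $W=\operatorname{range}P$. Invertible linear maps preserve the hypotheses, and some $P_j$ is singular. We may thus assume that the range of some $P_j$ contains no coordinate vector. Let $U$ be as in the definition of a locked configuration, and let $\mathcal L\subseteq U$ be the compact intersection of the fibre with $\overline U$.

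*The database.* Each configuration in $\mathcal L$ determines $q$ matrices $v_sv_s^{\mathrm T}/|v_s|^2$ of unit trace, and these depend continuously on it. Let $\mathcal C$ be the union, over $\mathcal L$, of the convex cones that they generate. Then $\mathcal C$ is closed and contains $P$.

By (1) and properness, all the directions occurring in $\mathcal L$ lie in finitely many proper subspaces of $W$. Choose $w\in W$ outside these subspaces, so that $ww^{\mathrm T}\notin\mathcal C$. Put $Q(\tau)=(1-\tau)P+\tau ww^{\mathrm T}$, and let $\tau_0<1$ be the largest $\tau\in[0,1]$ with $Q(\tau)\in\mathcal C$.

For $\tau\in(\tau_0,1)$ and $\varepsilon>0$, to be chosen below, take zero means and

$$\Sigma_j=P_j+\varepsilon I\quad(j\le K),\qquad\Sigma_k=Q(\tau)+\varepsilon I.$$

These statistics are realized by $2n$ cases per class, namely the columns of $\pm\sqrt n\,\Sigma_j^{1/2}$.

Let $\theta_0$ be a model with zero means and $\Theta=\varepsilon I$, built on a configuration in $\mathcal L$ whose cone contains $Q(\tau_0)$, and with $S_k=Q(\tau_0)+\varepsilon I$. It fits the first $K$ classes exactly. Since $Q(\tau_0)$ has range $W$, we have

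$$(1-\eta)Q(\tau_0)\preceq Q(\tau)\preceq(1+\eta)Q(\tau_0),$$

where $\eta\to0$ as $\tau\to\tau_0$. These inequalities persist when $\varepsilon I$ is added to both $Q(\tau_0)$ and $Q(\tau)$. Hence $F(\theta_0)\to0$ as $\tau\to\tau_0$, uniformly in $\varepsilon$.

*The wall.* Every model determines a configuration through its first $K$ classes, and does so continuously. Consider a sequence of models, with $\varepsilon\to0$, along which the first $K$ terms of $F$ tend to zero. Then $\Sigma_j^{-1/2}S_j\Sigma_j^{-1/2}\to I$, and so $S_j\to P_j$, for $j\le K$. After passing to a subsequence, $\Theta$ and the configurations converge. The limit of $\Theta$ is diagonal and satisfies $\Theta\preceq P_j$ for all $j\le K$, so it is zero by our choice of coordinates. The limit configuration therefore belongs to the fibre.

The fibre does not meet the closed set $\partial U$. Consequently there is a $\delta>0$ such that, for all small $\varepsilon$, every model with configuration in $\partial U$ has $F\ge\delta$. This argument does not involve $\tau$. We now fix $\tau>\tau_0$ so that $F(\theta_0)<\delta$ for all $\varepsilon$.

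*The floor.* Suppose that $F\to0$ along a sequence of models with $\varepsilon\to0$ and configurations in $U$. As above, along a subsequence $\Theta\to0$ and the configurations converge to a member of $\mathcal L$. The matrices $S_k-\Theta$ converge to $Q(\tau)$. They are combinations of the matrices $v_sv_s^{\mathrm T}/|v_s|^2$ with bounded non-negative coefficients. Hence $Q(\tau)\in\mathcal C$, a contradiction. So there is a $\delta'>0$ such that, for all small $\varepsilon$, every model with configuration in $U$ has $F\ge\delta'$.

Fix a small $\varepsilon$. Along a path from $\theta_0$ within $\{F<\delta\}$, the configuration cannot leave $U$, and so $F\ge\delta'$. Thus $\theta_0$ lies in a trap.

*Perturbations.* On $\{F\le\delta\}$, the fitted means and covariance matrices range over a compact set of non-degenerate Gaussians. Let $0<\eta<\frac12\min\{\delta',\delta-F(\theta_0)\}$. The deficit $F'$ of a sufficiently close database satisfies $|F'-F|<\eta$ on $\{F\le\delta\}$. A path from $\theta_0$ within $\{F'<\delta-\eta\}$ then never reaches $F=\delta$, and so $F'\ge\delta'/2$ along it. □

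**Proof of Lemma 6:** Let $A\subseteq\mathbb Z_b^r$ be a union of $d/b$ cosets of the subgroup generated by $\mathbf 1$. We work in $(\mathbb R^A)^4\oplus\mathbb R\subseteq\mathbb R^n$, whose vectors are written $(x^1,\dots,x^5)$. For $a,a'\in A$, $h\in\mathbb Z_b$ and $c\in\{1,\dots,m\}$, define

$$v_{a,a',h,c}=(e_a,\ e_{a'},\ e_{a+h\mathbf 1},\ e_{a'+h\mathbf 1},\ c).$$

We use classes named $(c,h)$, $(c,i,\alpha)$ and $(c,i,\alpha)'$, where $1\le i\le r$ and $\alpha\in\mathbb Z_b$. Any further classes have $P_j=0$. The atom with direction $v_{a,a',h,c}$ has weight 1 in $(c,h)$, and in $(c,i,a_i)$ and $(c,i,a'_i)'$ for all $i$. Its other weights are zero. Keep any $q$ of these atoms.

The range of each class with first index $c$ satisfies $x^5=c\sum_ax^1_a$. In addition:

- in the range of $(c,i,\alpha)$, the block $x^1$ is supported on $\{a:a_i=\alpha\}$;
- in the range of $(c,i,\alpha)'$, the same holds for $x^2$;
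- in the range of $(c,h)$, the blocks $x^3,x^4$ are the translates of $x^1,x^2$ by $h\mathbf 1$, and $\sum_ax^1_a=\sum_ax^2_a$.

Hence the ranges of the users of an atom intersect in the line spanned by its direction, and this direction lies in the range of no other class.

In a nearby configuration of the fibre, each atom retains its users. By (1) it retains its direction and acquires no new user. The weights are also determined. In class $(c,h)$, the entry of $P_j$ indexed by $a$ in the first block and $a'$ in the second involves at most one atom. In class $(c,i,\alpha)$, the same holds for the entry indexed by $f$ in the third block and $f'$ in the fourth, because $h=f_i-\alpha$. The primed classes are symmetric. The configuration is thus isolated in its fibre, and so it is locked.

Different atoms have different user sets of equal size. Each atom therefore has a user whose range omits the direction of another atom, and the configuration is proper. □

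**Proof of Lemma 7:** By rescaling the atoms' directions and weights, we may write $x_s=e_s+c_s$, where $c_s=(c_{sa})_a$ and $c_{ss}=0$. For a polynomial $p(\tau)=p_0+p_1\tau+p_2\tau^2$, define the linear functional $\delta_s$ by

$$\sum_ip_ig_{si}=p(s)+\delta_s(p).$$

Let $\eta=|c|+|\delta|$ be the size of the perturbation.

If $\ell$ is a polynomial of degree at most one, then $\sum_ip_i(R_i-R_i^0)$ annihilates the vector $(\ell(a))_a$. Coordinate $s\in I$ of this identity reads

$$\delta_s(p)\,\ell(s)+p(s)\sum_ac_{sa}\ell(a)+\sum_{u\in I}c_{us}\,p(u)\ell(u)=O(\eta^2). \tag{2}$$

Taking $\ell=1$ gives $|\delta|=O(|c|)+O(\eta^2)$, and so $\eta=O(|c|)$.

The last sum in (2) depends only on the product $p\ell$. Fix $s$, and put $z=\tau-s$ and $f_a=(a-s)c_{sa}$. Comparing $(p,\ell)=(z,1)$ with $(1,z)$, and $(z^2,1)$ with $(z,z)$, we obtain

$$\delta_s(z)=\sum_af_a+O(|c|^2),\qquad\delta_s(z^2)=O(|c|^2). \tag{3}$$

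The matrices $G_i$ have zero diagonal, so $\operatorname{tr}(G_iR_i^0)=0$. Hence $\Phi=\sum_{s\in I}\big(\varphi_s(s)+\delta_s(\varphi_s)\big)$, where

$$\varphi_s(\tau)=x_s^{\mathrm T}G(\tau)x_s=2\sum_ac_{sa}|a-s|\big((a-s)z-z^2\big)+c_s^{\mathrm T}G(\tau)c_s .$$

We have $\varphi_s(s)=-\sum_{a,b}|a-b|f_af_b$. By (3),

$$\delta_s(\varphi_s)=2\Big(\sum_a|a-s|f_a\Big)\Big(\sum_bf_b\Big)+O(|c|^3).$$

Up to $O(|c|^3)$, the contribution of $s$ to $\Phi$ is therefore

$$\sum_{a,b}\big(|a-s|+|b-s|-|a-b|\big)f_af_b=2\int_{\mathbb R}\Big(\sum_{a\ne s}f_a\chi_a\Big)^2,$$

where $\chi_a$ is the indicator function of the interval between $s$ and $a$. These functions are linearly independent, so the right-hand side is a positive definite form in $c_s$.

It follows that $\Phi\ge\kappa|c|^2$ for some $\kappa>0$, provided that the perturbation is small. If $\Phi=0$, then $c=0$, and hence $\delta=0$. □

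**Proof of Lemma 8:** Choose disjoint ordered triples of classes $T_1,\dots,T_{\lfloor K/3\rfloor}$. A *group* is a pair $g=(J,h)$, where the *label* $J$ is a set of $3+\lfloor(K-3)/2\rfloor$ classes containing $T_h$. There are $M_K$ groups, and we select $M$ of them.

We work in $\mathbb R^{D-2}\oplus\mathbb R^{D-2}\oplus(\mathbb R^2)^M\subseteq\mathbb R^n$, which has one two-dimensional block for each selected group. Let $B:\mathbb R^D\to\mathbb R^{D-2}$ delete the last two coordinates. The rows of $B$, together with $\mathbf 1$ and $\nu$, form a basis of $\mathbb R^D$. For $g=(J,h)$, define the injective map

$$E_gx=\big(Bx,\ \ hBx,\ \ (\mathbf 1^{\mathrm T}x,\nu^{\mathrm T}x)\text{ in block }g\text{ and zero in the other blocks}\big).$$

Its image consists of all $(y,hy,z)$ with $z$ supported on block $g$.

For $1\le s\le D$, atom $(g,s)$ has direction $E_ge_s$. It has the *main weights* $1,s,s^2$ in the classes of $T_h$, a small *minor weight* $\omega>0$ in each class of $J\setminus T_h$, and weight zero elsewhere. Keep any $q$ of these atoms. All sums below run over the atoms that are kept.

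Let $u_g$ be the first coordinate of block $g$, and normalize the direction $v_{gs}$ of a perturbed atom by $u_g(v_{gs})=1$. Let $U$ be the open set of configurations in which

- the directions and the main weights are at distance less than $r$ from their original values, and
- the minor weights lie in $(\omega/2,3\omega/2)$.

Here $r<1$ is independent of $\omega$ and small enough for the applications of Lemma 7 below. Consider any sequence $\omega\to0$, together with configurations in $\overline U$ that belong to the corresponding fibres. It suffices to show that they have the original user sets and eventually lie in $U$.

*Step 1: the user sets.* The range of $P_j$ vanishes on each block whose label omits $j$. Since $u_g(v_{gs})=1$, (1) shows that atom $(g,s)$ has no user outside its label $J$. Its user set is therefore $J$.

If a group $g'$ has a label $J'\ne J$, then there is a class $j\in J\setminus J'$, and (1) shows that $v_{gs}$ vanishes on block $g'$. At most $D\lfloor K/3\rfloor<nK$ atoms share a label, so at least two labels occur. The same choice of $j$ then shows that the original configuration is proper.

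*Step 2: the directions and main weights converge to their original values.* Pass to a subsequence along which they converge. The minor weights vanish in the limit, so only groups with second index $h$ contribute to the classes of $T_h$.

Let $g=(J,h)$. By (1), the limit of $v_{gs}$ has the form $(y,hy,z)$, with $z$ supported on blocks of second index $h$. By Step 1, $z$ is also supported on blocks of label $J$. Thus the limit equals $E_gx_{gs}$ for some $x_{gs}$ close to $e_s$.

For $i=0,1,2$, let $\Delta_{gi}$ be the matrix $R_i-R_i^0$ of Lemma 7, formed from the $x_{gs}$ and the limiting main weights of $g$. The totals of the three classes of $T_h$ give

$$\sum_gE_g\Delta_{gi}E_g^{\mathrm T}=0,$$

where the sum is over the groups with second index $h$. The two columns of this identity that belong to block $g$ give $\Delta_{gi}\mathbf 1=\Delta_{gi}\nu=0$. Its upper left block gives $B(\sum_g\Delta_{gi})B^{\mathrm T}=0$. Together these imply $\sum_g\Delta_{gi}=0$.

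The values of $\Phi$ for these groups therefore sum to zero. By Lemma 7 each of them is zero, and the limiting directions and main weights are the original ones.

*Step 3: the minor weights are $\omega+o(\omega)$.* Fix $g=(J,h)$ and $j\in J\setminus T_h$. The column of $P_j$ belonging to the coordinate $u_g$ gives

$$\sum_{g',s}\gamma_{g's,j}\,u_g(v_{g's})\,v_{g's}=\omega\sum_sE_ge_s. \tag{4}$$

By Step 1, only groups $g'$ with label $J$ contribute. At most one of them, say $g^*=(J,h^*)$, has $j$ in its triple. For $g'\notin\{g,g^*\}$, the weight is $O(\omega)$ and $u_g(v_{g's})\to0$ by Step 2, so these terms are $o(\omega)$.

If $g^*$ exists, then $h^*\ne h$, and the images of $E_g$ and $E_{g^*}$ intersect only in zero. In either case, the directions of the atoms of these one or two groups converge to a linearly independent family. For each atom $(g,s)$ we may therefore choose bounded linear functionals that equal 1 on $v_{gs}$ and vanish on the other directions of the family. Applying them to (4) gives $\gamma_{gs,j}=\omega+o(\omega)$.

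By Steps 2 and 3, the configurations eventually lie in $U$. □

**Proof of Proposition 1(ii):** The range of $q$ is empty unless $\rho\ge20000$. Since $\rho\le\min\{n,2^{k-1}\}$, we may assume that $n\ge20000$ and $k\ge16$. Observe that

$$\rho\le n/t\qquad\text{whenever }1\le t<t_0\text{ and }t\le k/2. \tag{5}$$

Indeed, $\binom{k-1}{i-1}\le\binom{k-1}{t-1}\le n/t$ for $i\le t$, and $n/i\le n/t$ for $i\ge t$. By Lemma 5, it suffices to choose parameters in Lemma 6 or Lemma 8 that allow at least $nk\rho/20000$ atoms.

*Case 1: $t_0>k/300$.* Applying (5) with $t=\min\{t_0-1,\lfloor k/2\rfloor\}$ gives $k\rho\le600n$. We also have

$$k\rho\le k\binom{k-1}{\lfloor(k-1)/2\rfloor}\le8k\binom{k-4}{\lfloor(k-4)/2\rfloor}\le48M_K .$$

In Lemma 8, take $M=\min\{M_K,\lfloor n/4\rfloor\}$ and $D=\lfloor n/4\rfloor+2$. Then

$$MD\ge\frac n4\min\Big\{M_K,\frac n8\Big\}\ge\frac{nk\rho}{19200}.$$

*Case 2: $t:=t_0\le k/300$.* By (5), $\rho\le n/(t-1)\le2n/t$. Put

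$$n'=\Big\lfloor\frac{n-1}4\Big\rfloor,\qquad r=2t,\qquad b'=\Big\lfloor\frac K{4t+1}\Big\rfloor,\qquad b=\min\{b',n'\}.$$

Then $b'\ge k/(6t)$, and so

$$(b')^r\ge(2ek/t)^t\ge2^t\binom kt\ge t\binom{k-1}{t-1}>n.$$

Hence $b^r\ge n'$. Let $d$ be the largest multiple of $b$ not exceeding $n'$, so that $d\ge n'/2\ge n/16$. Let $m=\lfloor K/((4t+1)b)\rfloor\ge1$, so that $mb\ge K/(8t+2)\ge k/(10t)$. Lemma 6 applies, and

$$mbd^2\ge\frac{kn^2}{2560\,t}\ge\frac{nk\rho}{5120}. \qquad\square$$

## Appendix C: Proofs for Section 4

**Proof of Proposition 9:** The parameter space is a relatively open subset of the product of a vector space and an orthant, and $F$ is continuous. A trap is therefore relatively open, which gives the first claim.

Let $\theta$ have positive variances, and let $\mathcal Q(\cdot)$ be the expected complete-data log-likelihood computed at $\theta$. Every $\theta'$ with positive variances satisfies

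$$N\big(F(\theta)-F(\theta')\big)\ge\mathcal Q(\theta')-\mathcal Q(\theta)$$

(Dempster, Laird, & Rubin, 1977). Up to a constant, $\mathcal Q$ is a sum of terms $-\frac12(\alpha\log\sigma+R/\sigma)$ in disjoint sets of parameters. Here $\alpha$ is a number of cases, $\sigma$ is one variance, and $R$ is a convex quadratic function of one latent mean or one row of $L$. The minimum of $R$ is attained and positive, because the posterior covariance matrices of $Z$ and the matrices $\Sigma_j$ are positive definite.

Move the latent means and $L$ linearly to the minimizers of the functions $R$, and then move each $\sigma$ linearly to $R/\alpha$. This path ends at the next EM iterate. Along it all variances are positive and $\mathcal Q$ never decreases, so $F\le F(\theta)$. The iterate therefore lies in the same trap. □

**Proof of Proposition 10:** Batson et al. (2012, Theorem 3.1) prove the following. If $d>1$ and $\sum_sy_sy_s^{\mathrm T}=I$ on $\mathbb R^n$, then there are $\beta_s\ge0$, at most $dn$ of them non-zero, such that

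$$I\preceq\sum_s\beta_sy_sy_s^{\mathrm T}\preceq\kappa I,\qquad\kappa=\Big(\frac{\sqrt d+1}{\sqrt d-1}\Big)^2.$$

Apply this to each $L\Gamma_jL^{\mathrm T}$, after whitening on its range, and move the latent variances linearly to the reweighted values. Along the way $S_j\preceq S_j(\tau)\preceq\kappa S_j$. The terms of the divergence that involve $S_j(\tau)^{-1}$ do not increase, and the term $\frac12\log\det S_j(\tau)$ increases by at most $\frac n2\log\kappa$.

Each class now uses at most $dn$ variables, so at least $2n$ are idle. Follow Algorithm 1, letting $n$ of them absorb $\Theta$. At the start of each round of Step 3, each class uses at most $dn$ variables besides these $n$. Hence $n$ idle variables are always available without Lemma 3, and $F$ decreases to zero. □

## Notes

1. Zero variances are allowed, as they are in the representation given by Langseth and Nielsen (2005). Proposition 9 shows that the traps do not depend on this convention. We consider LCMs with all arcs from the latent variables to the attributes.
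2. The matrices $G_i$ play the role of a stress in the second-order rigidity theory of Connelly and Whiteley (1996). Rigidity theory has been applied to non-negative matrix factorization by Krone and Kubjas (2021). The positive definite form that appears in the proof of Lemma 7 is the classical one underlying the energy distance (Székely & Rizzo, 2013).
3. By EM we mean the exact algorithm for the linear model, in which the M-step maximizes over diagonal $\Gamma_j$ and $\Theta$.
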